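# How fast can all nondominated points of a multi-objective integer program be found?

Claude

*Autonomous unpublished manuscript*

**Abstract** The best general bound for finding all $N$ nondominated points of an integer program with a fixed number $p$ of objectives is $O(N^{\lfloor p/2\rfloor})$ epsilon-constraint models. We ask whether any algorithm, of whatever design, can achieve a smaller exponent in its running time. Let $\Omega_p$ be the best exponent of $N$, up to polynomial factors in the input length, that can be guaranteed for every class of programs whose models are polynomially solvable. Let $\gamma\le1$ be the best exponent for deciding satisfiability of $n$-input circuits in time $2^{\gamma n}$, up to polynomial factors in their size. We prove that $\gamma\lfloor p/2\rfloor\le\Omega_p\le\lfloor p/2\rfloor$ and that $\Omega_p/\lfloor p/2\rfloor$ converges to $\gamma$. Thus $\lfloor p/2\rfloor$ is optimal for every $p$ if and only if $\gamma=1$, which is an open question. We prove the same relation between a concrete shortest path problem and branching programs. In particular, an exponent below 2 for the four-objective case of that problem would solve all single-objective 0–1 programs exponentially faster than complete enumeration.

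**Keywords** Multiple criteria · Integer programming · Nondominated point · Output-sensitive complexity

## 1 Introduction

Multi-objective integer programming (MIP) problems can have exponentially many nondominated points. An exact algorithm is therefore judged by its running time as a function of the number $N$ of these points. Most general-purpose algorithms solve a sequence of single-objective models, and their cost depends on both the number and the difficulty of the models.

Sylva and Crema (2004) need only $N+1$ models, but each point found adds binary variables and constraints. Laumanns et al. (2006) and Lokman and Köksalan (2013) keep the size of the models fixed and solve $O(N^{p-1})$ of them for $p$ objectives. Lokman and Köksalan find fixed-size models much faster in experiments, and they observe about two models per point for three objectives and about 8.5 for four. They suggest three further directions: reusing work between related models, exploiting problem structure, and concentrating on a preferred region. The underlying question is whether each nondominated point can always be obtained for roughly the price of one model.

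Dächert and Klamroth (2015) showed that $O(N)$ models suffice for three objectives. Klamroth et al. (2015) obtained $O(N^{\lfloor p/2\rfloor})$ in general, using bounds on empty orthants due to Boissonnat et al. (1998) and Kaplan et al. (2008). This count is tight for methods that test the orthants one by one. That fact does not limit an algorithm that reads the formulation, reformulates it, or works in decision space. De Loera et al. (2009), for example, obtain polynomial delay for any fixed $p$ when the number of variables is also fixed.

Bökler et al. (2017) note that polynomially solvable models give an output-polynomial algorithm. They also show that the general multi-objective shortest path (MOSP) problem has no such algorithm unless P = NP. Their hardness result comes from the difficulty of a single model, and it leaves open the exponent of $N$ when the models are easy. Gokaj and Künnemann (2025) give conditional quadratic lower bounds for the Pareto sum of two explicit lists.

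The closest lower bounds come from enumeration complexity. Capelli and Strozecki (2017) separate output exponents for padded satisfiability problems. Mary (2026) obtains the lower bound $t$ on the exponent for listing minimal transversals of hypergraphs with edges of size at most $2t$. These results assume the Exponential Time Hypothesis or its strong form. Recent manuscripts report subexponential algorithms for formulas of bounded clause width, which refute both hypotheses (OpenAI 2026; Claude 2026; see Kundu et al. 2026). We use neither hypothesis.

In this paper, we prove unconditional relations between the exponent of $N$ and the exponent of satisfiability. For programs with polynomially solvable models, the best exponent of $N$ is at least $\gamma\lfloor p/2\rfloor$ and is asymptotic to this value as $p$ grows. Here $\gamma$ is the satisfiability exponent of general Boolean circuits. We prove the corresponding statement for a natural special case of MOSP, with branching programs in place of circuits. No bound below 1 is known to us for either satisfiability exponent. If the circuit exponent equals 1, then in the worst case the epsilon-constraint method has the optimal exponent for every $p$, and sharing work between its models cannot lower it. If it is below 1, our new algorithm improves on $\lfloor p/2\rfloor$ for all large $p$.

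We state the results and develop the algorithms in Sect. 2. We construct the hard instances and derive consequences in Sect. 3. Section 4 concludes.

## 2 Exact algorithms and their running times

### 2.1 Definitions and main results

We consider the problem

$$(P)\qquad \text{“Max” }\ \mathbf z(\mathbf x)=(z_1(\mathbf x),\dots,z_p(\mathbf x))\quad\text{subject to }\ \mathbf x\in\mathbf X,$$

where $\mathbf X$ is a nonempty bounded set of integer vectors defined by linear constraints and the objectives are linear with integer coefficients. After adding constants, we assume that all objective values lie in $\{0,\dots,R-1\}$, where $R$ is part of the input.

A *feasible point* is a vector $\mathbf z(\mathbf x)$ with $\mathbf x\in\mathbf X$. It is *nondominated* if no other feasible point is at least as large in every coordinate. We denote the number of nondominated points by $N$ and the input length by $L$, and we put

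$$h=\lfloor p/2\rfloor .$$

The number $p\ge2$ is fixed, and constants and polynomials may depend on it. All algorithms are deterministic.

We use two models with lower bounds $b_j\in\{0,\dots,R\}$:

$$(D^{\mathbf b})\qquad\text{Is there an }\mathbf x\in\mathbf X\text{ with }\mathbf z(\mathbf x)\ge\mathbf b\,?$$

$$(P^{\mathbf b})\qquad \text{Max }\ f(\mathbf z(\mathbf x))=\sum_{j=1}^pR^{\,j-1}z_j(\mathbf x)\quad\text{subject to }\ z_j(\mathbf x)\ge b_j\ \ (j<p),\quad \mathbf x\in\mathbf X .$$

The second is the epsilon-constraint model with lexicographic tie-breaking. When it is feasible, its optimal point is unique and nondominated. This point can be found with $O(\log R)$ questions $(D^{\mathbf b})$: use binary search to raise $b_p$ as far as possible, then $b_{p-1}$, and so on.

A class of instances is *tractable* if $(D^{\mathbf b})$ can be answered on it in polynomial time. The *output exponent* of a class is the infimum of the numbers $\mu$ for which some algorithm lists all nondominated points of its instances in time $N^\mu\,\mathrm{poly}(L)$. This algorithm may be tailored to the class and need not solve any models. We define $\Omega_p$ as the supremum of the output exponents of all tractable classes with $p$ objectives.

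Our concrete class is the *discounted path problem*. An instance is a network with layers $0,\dots,T$, a source in layer $0$ and a sink in layer $T$. An arc of stage $i$ joins layer $i-1$ to layer $i$, and parallel arcs are allowed. Each arc $e$ has a reward vector $\mathbf r(e)\in\{0,1\}^p$. A source–sink path $e_1,\dots,e_T$ has objective vector

$$\mathbf z=\sum_{i=1}^T2^{T-i}\,\mathbf r(e_i).$$

This is a multi-stage decision problem with discount factor $1/2$. It is also an MOSP problem, with arc costs $2^{T-i}(\mathbf 1-\mathbf r(e))$. The rewards along a path are the binary digits of its objective values, so $R=2^T$. We denote the output exponent of this class by $\omega_p$.

**Proposition 1** *The discounted path problem is tractable.*

*Proof* If some $b_j=2^T$, the answer is no. Otherwise, write each $b_j$ with $T$ binary digits. Form an *expanded network* on the pairs $(v,J)$, where $v$ is a node and $J$ is the set of objectives whose digits so far already exceed those of $b_j$. An arc $e$ of stage $i$ may be used from $(v,J)$ if $r_j(e)$ is at least the $i$th digit of $b_j$ for every $j\notin J$. The objectives with strict inequality then join $J$. A path satisfies $\mathbf z\ge\mathbf b$ exactly when it can be followed in the expanded network, starting from $J=\emptyset$. This network is at most $2^p$ times as large as the original. □

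A longest path in the expanded network also solves the epsilon-constraint model for any linear objective.

We next define the satisfiability exponents. A *branching program* on $n$ binary variables is an acyclic directed graph with a start node and an accepting node. Each arc is either unlabeled or labeled with a condition that one variable has a given value. The program accepts an assignment if some path from the start node to the accepting node has only true labels. Our branching programs are thus nondeterministic.

The *size* $s$ of a Boolean circuit or branching program counts its variables, nodes and arcs. Let $\gamma$ be the infimum of the numbers $c$ such that satisfiability of circuits can be decided in time $O(2^{cn}s^{c'})$ for some $c'$. Define $\beta$ in the same way for branching programs. Then $0\le\beta\le\gamma\le1$, and the value 1 means that complete enumeration cannot be improved exponentially. Abboud et al. (2016) use hardness assumptions of this kind.

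**Theorem 1** *For every $p\ge2$ we have $\gamma h\le\Omega_p\le h$. Moreover, $\Omega_p/h\to\gamma$ as $p\to\infty$.*

**Theorem 2** *For every $p\ge2$ we have $\beta h\le\omega_p\le h$. Moreover, $\omega_p/h\to\beta$ as $p\to\infty$.*

The third theorem concerns expensive models.

**Theorem 3** *Let $p\ge2$ and let $\lambda\ge0$ be rational. Every class on which $(D^{\mathbf b})$ can be answered in time $N^\lambda\,\mathrm{poly}(L)$ has output exponent at most $h+\lambda$. Some such class of 0–1 programs has output exponent at least $\gamma(h+\lambda)$.*

### 2.2 Background

The upper bound $h$ is essentially known. We give a proof because we need to control ties and the time spent between models. The algorithm combines the sorted generation of Lokman and Köksalan (2013) with the update rule of Klamroth et al. (2015); Kaplan et al. (2008) use a similar sweep.

We rely on the following result (Boissonnat et al. 1998; Kaplan et al. 2008; see Klamroth et al. 2015, Sect. 5.1).

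**Orthant bound** *Consider $N$ points of $\mathbb R^p$ with pairwise distinct values in each coordinate. Call $\mathbf u\in(\mathbb R\cup\{-\infty\})^p$ empty if none of the points exceeds it in every coordinate. Then there are $O(N^h)$ minimal empty vectors.*

Let $\mathbf z^1,\mathbf z^2,\dots$ be the points in order of discovery. We break ties by setting $y^r_j=z^r_j-r\eta$ with $0<\eta<1/N$, and we put $y^0_j=-\infty$. Comparing these numbers only requires comparing values and then indices. For $1\le r<t$, we have $y^t_j>y^r_j$ if and only if $z^t_j>z^r_j$.

A *corner at stage $t$* is a tuple $\mathbf k\in\{0,\dots,t\}^{p-1}$ whose values $u_j=y^{k_j}_j$ satisfy:

- (C1) If $k_j\ne0$, then $y^{k_j}_i>u_i$ for all $i<p$ with $i\ne j$.
- (C2) No $r\in\{1,\dots,t\}$ has $y^r_i>u_i$ for all $i<p$.

The *model of* $\mathbf k$ is $(P^{\mathbf b})$, where $b_j=z^{k_j}_j+1$ if $k_j\neq0$ and $b_j=0$ otherwise.

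**Algorithm A**

*Step 0.* Set $t=0$. Store the tuple $(0,\dots,0)$ and solve its model.

*Step 1.* If the models of all stored tuples are infeasible, stop. Otherwise, output the optimal point with the largest value of $f$ as $\mathbf z^{t+1}$.

*Step 2.* Remove every tuple whose model has optimal point $\mathbf z^{t+1}$. For each removed tuple and each $j<p$, form a new tuple by replacing $k_j$ with $t+1$. Store those that satisfy (C1), discarding duplicates, and solve their models. Set $t\leftarrow t+1$ and go to Step 1.

**Proposition 2** *Algorithm A lists all nondominated points. It solves $O(N^h)$ models and otherwise uses $N^h\,\mathrm{poly}(L)$ time.*

*Proof* Any vector $\mathbf u$ satisfying (C2) can be *lowered* to a corner as follows. For $j=1,\dots,p-1$ in turn, replace $u_j$ by the largest $y^r_j$ among the $r\le t$ with $y^r_i>u_i$ for all $i<p$, $i\ne j$. Let $k_j$ be this $r$, taking $r=0$ if there is none. No coordinate increases, (C2) is preserved, and (C1) holds at the end.

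We show by induction that the stored tuples are the corners at stage $t$, and that $\mathbf z^1,\dots,\mathbf z^t$ are the $t$ nondominated points with the largest values of $f$.

Let $\mathbf z$ be a remaining nondominated point. For every $r\le t$ we have $z_p\le z^r_p$, and hence $z_j>z^r_j$ for some $j<p$. Thus $(z_1-1,\dots,z_{p-1}-1)$ satisfies (C2). Lowering it gives a corner whose model admits $\mathbf z$. By (C2), no model of a corner admits a point already found. Step 1 therefore returns the best remaining point, and it stops only when none remains.

A corner violates (C2) at stage $t+1$ exactly when its model admits $\mathbf z^{t+1}$. Since this is the best remaining point, it is then optimal for that model. Step 2 thus removes the correct tuples. Each tuple it forms satisfies (C2) at stage $t+1$.

Conversely, take a corner at stage $t+1$ with $k_j=t+1$, and lower its vector with respect to stage $t$. By (C1), only coordinate $j$ changes, and it decreases strictly. The result is a removed corner, so Step 2 forms the given one. This completes the induction.

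To count the corners, extend each by $u_p=y^t_p$ if it is removed by $\mathbf z^t$, and by $u_p=-\infty$ if it is never removed. The numbers $y^t_p$ decrease strictly with $t$. Hence the extended vector is empty for $\mathbf y^1,\dots,\mathbf y^N$. Each of its finite coordinates is attained by a point that exceeds it in all other coordinates, so it is minimal. Distinct corners give distinct vectors, and the orthant bound applies.

Finally, keep the feasible corners in a heap ordered by $f$. The tuples to be removed are at the top, so each corner costs polynomial time. □

### 2.3 Development of an algorithm based on satisfiability

We now show how a fast satisfiability algorithm can examine all models together. Given $t\ge1$ known points, we describe the unexplored region by bound vectors that have codes of about $(p/2)\log_2t$ bits. We then decode them with a program of size $t^4\,\mathrm{poly}(L)$. It is essential that the exponent 4 does not grow with $p$.

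The codes adapt the partition of Overmars and Yap (1991). The additional feature is that a single coordinate can be decoded while storing only a bounded number of indices.

For each $j$, sort $\mathbf z^1,\dots,\mathbf z^t$ by increasing $j$th coordinate, breaking ties arbitrarily. Let $\rho_j(r)\in\{1,\dots,t\}$ be the rank of $\mathbf z^r$. Define the nondecreasing function $\theta_j$ by
$$\theta_j(0)=0,\qquad \theta_j(\rho_j(r))=z^r_j+1 .$$
Let $q$ be the power of two with $\sqrt{t+1}\le q<2\sqrt{t+1}$. The *slab* of a number $a\in\{0,\dots,t\}$ is $\lfloor a/q\rfloor$, which is less than $q$.

A *code* is a pair $(\pi,\sigma)$ with $\pi_j\in\{0,\dots,j-1\}$ and $\sigma_j\in\{0,\dots,q-1\}$ for $j=1,\dots,p$. It is decoded as follows.

1. Define $a_1,\dots,a_p$ in this order. If $\pi_j=0$, let $a_j=\min\{q\sigma_j,t\}$. If $\pi_j=k>0$, let $a_j=\rho_j(r)$ for the index $r$ with $\rho_k(r)=q\lfloor a_k/q\rfloor+\sigma_j$. If there is no such index, let $a_j=0$.
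2. Call $r$ *open* if $\rho_j(r)>a_j$ for all $j$. For an open $r$, let $j(r)$ be the first $j$ for which $\rho_j(r)$ and $a_j$ have the same slab. If there is none, let $j(r)=p$.
3. Let $g_j$ be the largest of $a_j$ and the ranks $\rho_j(r)$ of the open $r$ with $j(r)=j$. Set $b_j(\pi,\sigma)=\theta_j(g_j)$.

**Proposition 3** *A vector $\mathbf z\in\{0,\dots,R-1\}^p$ satisfies $\mathbf z\not\le\mathbf z^r$ for all $r\le t$ if and only if $\mathbf z\ge\mathbf b(\pi,\sigma)$ for some code.*

*Proof* Fix any code. Every $r$ has a coordinate $j$ with $\rho_j(r)\le g_j$. Indeed, if $r$ is not open then $\rho_j(r)\le a_j\le g_j$ for some $j$, and if $r$ is open we take $j=j(r)$. For this coordinate, $z^r_j<b_j$. Thus $\mathbf z\ge\mathbf b$ implies $\mathbf z\not\le\mathbf z^r$.

For the converse, let $m_j$ be the number of indices $r$ with $z^r_j<z_j$. Then $\theta_j(m_j)\le z_j$. By assumption, every $r$ has a coordinate $j$ with $\rho_j(r)\le m_j$.

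Call $r$ *active in $j$* if $\rho_j(r)$ and $m_j$ have the same slab. Choose $a_j$ as the largest of the following numbers:

- the number $q\lfloor m_j/q\rfloor$;
- the ranks $\rho_j(r)\le m_j$ of the indices $r$ that are active in some $k<j$.

Then $a_j\le m_j$, and the two have the same slab. These values arise from a code. In the first case take $\pi_j=0$ and $\sigma_j=\lfloor m_j/q\rfloor$. In the second take $\pi_j=k$ and $\sigma_j=\rho_k(r)\bmod q$, which decodes correctly because $\rho_k(r)$ and $a_k$ have the same slab.

Now let $r$ be open, and choose $j$ with $\rho_j(r)\le m_j$. Since $a_j<\rho_j(r)\le m_j$, the index $r$ is active in $j$. By the choice of $a_j$, it is not active in any $k<j$. Hence $j=j(r)$. It follows that $g_j\le m_j$ for every $j$, and therefore $b_j\le\theta_j(m_j)\le z_j$. □

There are only $p!$ choices of $\pi$. We treat them separately and use the $p\log_2q$ bits of $\sigma$ as variables.

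**Proposition 4** *Fix $\pi$. For any tractable class, one can construct in time $t^4\,\mathrm{poly}(L)$ a circuit that accepts $\sigma$ exactly when $(D^{\mathbf b(\pi,\sigma)})$ has answer yes. For the discounted path problem, one can construct a branching program with this property within the same time bound.*

*Proof* Decoding consists of $O(1)$ look-ups in tables of length $O(t)$ and one pass through the points. With the tables built in, it has a circuit of size $t\,\mathrm{poly}(L)$. Append a circuit of size $\mathrm{poly}(L)$ that simulates the algorithm for $(D^{\mathbf b})$ on the given instance. This proves the first statement.

A branching program cannot remember all of $\mathbf b$, since that could take about $t^{p/2}$ nodes. We instead recompute each coordinate whenever it is needed. The first two programs below are deterministic, and their result is indicated by the exit node reached.

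*Computing $a_j$.* Follow the chain $j,\pi_j,\pi_{\pi_j},\dots$ until the next index would be 0, and evaluate the corresponding values $a_k$ in reverse order. It suffices to remember the position in the chain, the last value computed, and the bits read so far from the current $\sigma_k$. This takes $O(tq)=O(t^2)$ nodes.

*Computing $g_j$.* Initialize a running maximum to $a_j$. For each $r=1,\dots,t$, compute $a_1,\dots,a_p$ one at a time and compare each with the rank of $r$ before discarding it. Record whether $r$ is still open and the first coordinate with matching slabs. Then update the maximum. Between these calls we remember only $r$, the maximum, and an amount of information bounded in terms of $p$. We thus need $O(t^2)$ copies of the preceding programs, and $O(t^4)$ nodes in all.

*Testing the model.* Use the nodes $(v,J)$ of the expanded network in Proposition 1. At such a node, choose an outgoing network arc $e$ by an unlabeled arc of the program. Let $i$ be the stage of $e$. For $j=1,\dots,p$, run the program for $g_j$. Its exit node determines $b_j=\theta_j(g_j)$. Reject if $b_j=2^T$. Otherwise compare $r_j(e)$ with the $i$th digit of $b_j$, and update $J$ or reject as in Proposition 1. Then move to the head of $e$, and accept on reaching the sink.

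This uses $O(L)$ copies of the programs for the $g_j$. All transitions can be written down directly from the rank tables. □

**Algorithm B**

*Step 0.* Solve $(P^{\mathbf 0})$, output its optimal point $\mathbf z^1$, and set $t=1$.

*Step 1.* For each $\pi$, test the circuit or program of Proposition 4 for satisfiability. If none is satisfiable, stop.

*Step 2.* Find an accepted $\sigma$ by fixing its bits one at a time. Solve $(P^{\mathbf b})$ for $\mathbf b=\mathbf b(\pi,\sigma)$ and output its optimal point as $\mathbf z^{t+1}$. Set $t\leftarrow t+1$ and go to Step 1.

**Proposition 5** *Suppose that circuit satisfiability can be decided in time $O(2^{cn}s^{c'})$, where $c'\ge1$. Then every tractable class has output exponent at most $cp/2+4c'+1$. The same assumption for branching programs gives $\omega_p\le cp/2+4c'+1$.*

*Proof* In Step 2, some feasible point is at least $\mathbf b$. Since $(P^{\mathbf b})$ maximizes $z_p$ first, its optimal point is also at least $\mathbf b$. By Proposition 3, it is a new nondominated point. The same proposition shows that the list is complete when the algorithm stops.

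There are $N$ executions of Step 1. Each iteration makes $O(\log(t+1))$ satisfiability tests, with $2^n\le q^p=O(N^{p/2})$ and $s\le N^4\,\mathrm{poly}(L)$. As $\log N\le p\log R$, the stated bound follows. □

## 3 Hard instances

Both constructions divide the variables of a satisfiability problem into $h$ blocks, in the manner of Williams (2005). They assign a pair of objectives to each block. The resulting product of $h$ staircases is the standard example showing that the orthant bound is tight. The task is to generate it from a short input, to place the satisfying assignments in its corners, and to keep every model easy.

We use the following standard *clock argument*. Suppose that a satisfiability problem of size $s$ is transformed in polynomial time into an instance of $(P)$. Suppose that $N=N_0$ in the unsatisfiable case and $N>N_0$ otherwise, where $N_0$ is known. Run an algorithm with time bound $N^\mu\,\mathrm{poly}(L)$, where $\mu$ is rational, for the time that this bound allows when $N=N_0$. Answer “unsatisfiable” exactly when it stops with $N_0$ points. This decides satisfiability in time $N_0^\mu\,\mathrm{poly}(s)$.

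### 3.1 General 0–1 programs

**Proposition 6** *For every $p\ge2$ and rational $\lambda\ge0$, there is a class of 0–1 programs on which $(D^{\mathbf b})$ can be answered in time $N^\lambda\,\mathrm{poly}(L)$ and whose output exponent is at least $\gamma(h+\lambda)$.*

*Proof* Let $\Gamma$ be a circuit with $n$ inputs and size $s$. Put
$$d=\lceil n/(h+\lambda)\rceil,\qquad w=\lfloor\lambda d\rfloor,\qquad K=2^{d+1}.$$
Then $hd+w\ge n$. After adding unused inputs, write the input of $\Gamma$ as $(\alpha_1,\dots,\alpha_h,v)$, where $\alpha_j\in\{0,\dots,2^d-1\}$ and $v\in\{0,1\}^w$. We call objectives $2j-1$ and $2j$ *pair $j$*. The instance has two kinds of feasible points.

- For each $j\le h$ and each even $e\in\{0,\dots,K\}$, there is a *filter point*. Its pair $j$ is $(e,K-e)$ and all its other coordinates equal $K$.
- For each $\alpha$ such that $\Gamma(\alpha,v)=1$ for some $v$, there is a *main point*. Its pair $j$ is $(2\alpha_j+1,\,K-2\alpha_j-1)$ for every $j\le h$. If $p$ is odd, its last coordinate is 0.

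A circuit of size $\mathrm{poly}(s)$ checks, given the digits of $\mathbf z$ and the vector $v$, whether $\mathbf z$ is a filter point or a main point with witness $v$. Introduce a binary variable for each input and gate of this circuit. Express each gate by the usual linear inequalities and fix the output to 1. Let objective $j$ be the number formed by the digits of $z_j$. This gives a 0–1 program of length $\mathrm{poly}(s)$, which we write in a fixed format from which $\Gamma$ can be read.

All these points are pairwise incomparable. Two filter points with different $j$ each exceed the other in one pair. In every other case, there is a pair on which the two points differ but have the same sum $K$. Hence $N$ equals $N_0=h(2^d+1)$ plus the number of main points.

To answer $(D^{\mathbf b})$, first reject if some $b_i>K$. Otherwise consider the intervals $I_j=[b_{2j-1},\,K-b_{2j}]$. If some $I_j$ contains an even integer, a filter point gives the answer yes. If none does, no filter point qualifies and each $I_j$ contains at most one integer. There is then at most one candidate main point, and we test it by trying all $v$. This takes time $2^w\,\mathrm{poly}(L)\le N^\lambda\,\mathrm{poly}(L)$.

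By the clock argument, a time bound $N^\mu\,\mathrm{poly}(L)$ for this class decides satisfiability in time $2^{\mu n/(h+\lambda)}\,\mathrm{poly}(s)$. Thus $\mu\ge\gamma(h+\lambda)$. □

### 3.2 The discounted path problem

A path cannot evaluate a circuit. It produces each digit once and remembers only its current node, whereas a branching program reads its variables repeatedly. We therefore let a path guess the whole assignment afresh for every step of the program. Other paths then dominate it unless all its guesses agree. Bökler et al. (2017) use two added paths to hide unwanted solutions. Here a network of polynomial size supplies exponentially many such paths, and their number of nondominated points must be kept near $2^{n/h}$.

**Proposition 7** *Let $\mu$ be rational. If the discounted path problem with $p$ objectives can be solved in time $N^\mu\,\mathrm{poly}(L)$, then satisfiability of branching programs can be decided in time $2^{\mu n/h}\,\mathrm{poly}(s)$.*

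*Proof* Let $B$ be a branching program of size $s$, and put $d=\lceil n/h\rceil$. After padding, name its variables $\alpha_{j,i}$ for $j\le h$ and $i\le d$. Add an unlabeled loop at the accepting node. Then $B$ accepts an assignment exactly when a walk of $s$ arcs with true labels leads from the start node to the accepting node. Put $m=sd$ and $T=m+1$. The first $m$ stages form $s$ rounds of $d$ stages each.

*Main paths.* Create a node $(v,k)$ in layer $kd$ for each node $v$ of $B$ and each $k=0,\dots,s$. The source is $(\text{start},0)$. For each arc $(v,v')$ of $B$ and each round $k$, join $(v,k-1)$ to $(v',k)$ by a separate chain of $d$ stages.

The $i$th stage of this chain has one arc for each $\xi\in\{0,1\}^h$. If the arc of $B$ prescribes a value for $\alpha_{j,i}$, we keep at this stage only the $\xi$ with that value of $\xi_j$. The arc for $\xi$ has reward $(\xi_j,1-\xi_j)$ in pair $j$, for each $j\le h$. If $p$ is odd, its last reward is 0. A final arc with reward $\mathbf 0$ joins $(\text{accept},s)$ to the sink.

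A main path thus spells $h$ strings $y_1,\dots,y_h\in\{0,1\}^m$. The two objectives in pair $j$ have digit strings $y_j0$ and $\bar y_j0$, where the bar denotes the complement.

A *fault* of a string is a position $i>d$ whose digit differs from that at position $i-d$. If none of $y_1,\dots,y_h$ has a fault, then $y_j$ consists of $s$ copies of block $j$ of a single assignment. A main path spelling these strings exists exactly when $B$ accepts that assignment.

*Filter paths.* For each $j\le h$, each $i\in\{d+1,\dots,m\}$ and each $\delta\in\{0,1\}$, add a separate chain of $T$ stages from the source to the sink. Each of its first $i$ stages offers the rewards $(\xi,1-\xi)$ in pair $j$, for $\xi\in\{0,1\}$. However, stage $i-d$ offers only $\xi=\delta$, and stage $i$ offers only $\xi=1-\delta$. All other rewards on the chain are 1.

These chains produce exactly the points $F_j(u)$, where $u$ is a string of length at most $m$ whose last position is a fault. Pair $j$ of $F_j(u)$ has digit strings $u1\cdots1$ and $\bar u1\cdots1$. All its other coordinates equal $2^T-1$. The whole network has size $\mathrm{poly}(s)$.

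*Dominance.* Compare pair $j$ of two points, each of which is a main point or of the form $F_j(u)$. We need two observations.

(a) If $u$ is a prefix of the string of the other point, then $F_j(u)$ is at least as large as that point in every coordinate.

(b) If neither string is a prefix of the other, the points are incomparable. At the first position where the strings differ, one objective of the pair favors each point.

Let $U$ be the set of strings of length at most $m$ whose only fault is their last position. Such a string is determined by its length and its first $d$ digits, so $|U|=2^d(m-d)$. No string in $U$ is a prefix of another.

Every string with a fault has a prefix in $U$. By (a), every feasible point is therefore at most some point in the following list: the points $F_j(u)$ with $u\in U$, and the main points without faults.

The points in this list are pairwise incomparable. For two filter points with different $j$, each has both coordinates maximal in a pair where the other does not. Every other case follows from (b). The list is thus the nondominated set, and
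$$N=h2^d(m-d)+(\text{number of assignments accepted by }B).$$
The clock argument with $N_0=h2^d(m-d)\le2^{n/h}\,\mathrm{poly}(s)$ completes the proof. □

Table 1 illustrates one pair of objectives for blocks of two bits and two rounds. Of the 16 possible strings, only the four that repeat their block escape the filter points.

**Table 1** One pair of objectives for $d=2$, $m=4$ and $T=5$

| String | Type | Value of the pair | Main values dominated |
|---|---|---|---|
| 0000 | no fault | (0, 30) | – |
| 0001 | filter | (3, 29) | (2, 28) |
| 001 | filter | (7, 27) | (4, 26), (6, 24) |
| 0100 | filter | (9, 23) | (8, 22) |
| 0101 | no fault | (10, 20) | – |
| 011 | filter | (15, 19) | (12, 18), (14, 16) |
| 100 | filter | (19, 15) | (16, 14), (18, 12) |
| 1010 | no fault | (20, 10) | – |
| 1011 | filter | (23, 9) | (22, 8) |
| 110 | filter | (27, 7) | (24, 6), (26, 4) |
| 1110 | filter | (29, 3) | (28, 2) |
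| 1111 | no fault | (30, 0) | – |

### 3.3 Proofs of the theorems and consequences

*Proof of Theorems 1–3* Propositions 1 and 2 give the upper bounds $h$ and $h+\lambda$. Proposition 6 gives the lower bound in Theorem 3 and, with $\lambda=0$, the lower bound in Theorem 1. Proposition 7 gives $\omega_p\ge\beta h$.

For every $c>\gamma$, Proposition 5 gives $\Omega_p\le cp/2+4c'+1$ with $c'$ independent of $p$. Hence $\limsup_{p\to\infty}\Omega_p/h\le\gamma$, and the lower bound shows that the limit equals $\gamma$. The same argument applies to $\omega_p$ and $\beta$. □

An improvement for a single number of objectives therefore spreads to all large numbers of objectives.

**Corollary 1** *We have $\Omega_p=\lfloor p/2\rfloor$ for all $p$ if and only if $\gamma=1$. If equality fails for even one $p$, there is a $\delta>0$ such that $\Omega_p\le(1-\delta)\lfloor p/2\rfloor$ for all sufficiently large $p$. The same statements hold for $\omega_p$ and $\beta$.*

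*Proof* If $\gamma=1$, the two bounds in Theorem 1 coincide. A strict inequality for one $p$ forces $\gamma<1$, and then the limit in Theorem 1 gives $\delta$. For the path problem, use Theorem 2. □

Such an improvement would also be an advance in single-objective integer programming.

**Corollary 2** *Suppose that the discounted path problem with $p\ge4$ objectives can be solved in time $N^\mu\,\mathrm{poly}(L)$, where $\mu$ is rational. Then every single-objective 0–1 program with $n$ variables, with any number of constraints, can be solved in time $2^{\mu n/h}$ times a polynomial in its length.*

*Proof* By binary search on the objective, it suffices to decide feasibility. After complementing variables separately in each inequality, we may assume that its coefficients are nonnegative integers. A branching program checks such an inequality by binary addition, column by column, starting from the least significant digit. It remembers its position, the current column sum including the carry, and the comparison with the right-hand side so far. The column sum is at most $2n$, so the program has polynomial size. Join the programs for all inequalities in series and apply Proposition 7. □

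For two or three objectives, Algorithm A needs only polynomial time per point on every tractable class. By Corollary 2, the same guarantee for four objectives would solve all 0–1 programs in time $2^{n/2}$, up to polynomial factors.

The lower bounds do not depend on having to produce the whole list.

**Corollary 3** *Let $p\ge4$ and $\mu\ge1$. Consider the tasks of deciding (i) whether a given list of nondominated points is complete, and (ii) whether a given box in objective space contains a nondominated point. If either task can be performed in time $N^\mu\,\mathrm{poly}(L)$ on every tractable class, then $\mu\ge\gamma h$. If this is possible for the discounted path problem, then $\mu\ge\beta h$.*

*Proof* We may assume that $\mu$ is rational. Use the construction of Proposition 6 with $\lambda=0$, or that of Proposition 7. For (i), supply the $N_0$ nondominated filter points, which can be written down in time $2^d\,\mathrm{poly}(s)$. For (ii), supply the box $[0,K-1]^p$ or $[0,2^T-2]^p$, respectively. It contains all main points and no filter point. In each case the answer determines satisfiability. As in the clock argument, exceeding the time allowed for $N=N_0$ proves satisfiability. □

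Task (i) is the one performed by the last model of Sylva and Crema (2004). Additional binary variables reduce the number of models to $N+1$, but the lower bound then applies to that last model alone.

## 4 Conclusions

We related the time needed to find all nondominated points to the time needed for satisfiability. For classes with polynomially solvable models, the worst-case exponent of $N$ is at least $\gamma\lfloor p/2\rfloor$ and is asymptotic to it. The discounted path problem has the same property with $\beta$ in place of $\gamma$. These relations are unconditional. The optimality of the exponent $\lfloor p/2\rfloor$ for all $p$ is equivalent to $\gamma=1$, or to $\beta=1$ for the path problem. We do not settle either equality.

The results bear on the three directions proposed by Lokman and Köksalan (2013). If $\gamma=1$, Theorem 3 shows that the number of models and the cost of a model multiply in the worst case, so reusing work cannot lower the exponent in general. If $\beta=1$, Theorem 2 shows that shortest path structure cannot lower it either. Under the same assumptions, Corollary 3 shows that for $p\ge4$ it can be as hard to test one preferred region as to find the entire set.

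Our instances are worst cases with large objective values, and they do not conflict with the good performance observed on random problems. It remains open which other tractable classes admit polynomial time per point. If $\gamma<1$, the exact value of $\Omega_p$ for a fixed $p\ge4$ also remains to be determined.
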